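# Gaussian-Smoothed versus Entropic Optimal Transport: Sharp Thresholds for Statistical Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian smoothing and entropic regularization both give optimal transport (OT) a parametric rate of empirical approximation. Both may still need exponentially many samples in high dimension, so the rates do not tell which is more efficient. We settle this for the empirical measure of every distribution with a finite fourth moment. We compare the 1-Wasserstein distance with smoothing level $\sigma$ to the Sinkhorn divergence with cost $\|x-y\|^2$ and regularization $\epsilon$. Sample size and accuracy may change by factors that are polynomial in the fourth moment and the inverse accuracy, and independent of the dimension. In this sense, the Sinkhorn divergence never needs more samples if and only if $\epsilon\ge8\sigma^2$, and Gaussian-smoothed OT never needs more samples if and only if $\epsilon<4\sigma^2$. Strictly between the thresholds, either can be exponentially better. The key step is a sharp upper bound on the mutual information of the Gaussian channel by the entropic self-transport cost of its input. For $\epsilon\ge8\sigma^2$, we also show that plug-in estimation of the entropic cost between two distributions needs at most the product of their smoothed sample complexities, and that the product can be necessary.

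## 1 Introduction

Optimal transport (OT) is a standard way to compare distributions in machine learning, with uses that range from generative modeling [1] to domain adaptation [2]. For a cost $c$ and probability measures $\mu,\nu$ on $\mathbb R^d$, its value is

$$\inf_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi,\tag{1}$$

where $\Pi(\mu,\nu)$ is the set of couplings. The choice $c(x,y)=\|x-y\|$ gives the 1-Wasserstein distance $\mathsf W_1$. In applications, $\mu$ is replaced by the empirical measure $\hat\mu_n$ of $n$ independent samples. For absolutely continuous $\mu$, the error $\mathbb E\mathsf W_1(\hat\mu_n,\mu)$ decays no faster than $n^{-1/d}$ [3].

One remedy is entropic OT [4], together with its debiased form, the Sinkhorn divergence [5]:

$$\begin{aligned}\mathsf{OT}_\epsilon(\mu,\nu)&\triangleq\inf_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi+\epsilon\mathsf D(\pi\|\mu\otimes\nu),\\ \mathsf S_\epsilon(\mu,\nu)&\triangleq\mathsf{OT}_\epsilon(\mu,\nu)-\tfrac12\mathsf{OT}_\epsilon(\mu,\mu)-\tfrac12\mathsf{OT}_\epsilon(\nu,\nu).\end{aligned}\tag{2}$$

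Here $\mathsf D$ is relative entropy. Parametric rates with dimension-dependent constants were proved in [6, 7]. For bounded supports, the constants can instead be made exponential in $1/\epsilon$ [8], or expressed through covering numbers [9]. More recent finite-sample and minimax bounds appear in [10, 11].

Goldfeld and Greenewald [12] proposed a competing remedy, Gaussian-smoothed OT (GOT):

$$\mathsf W_1^{(\sigma)}(\mu,\nu)\triangleq\mathsf W_1(\mu*\mathcal N_\sigma,\nu*\mathcal N_\sigma),\qquad\mathcal N_\sigma=\mathcal N(0,\sigma^2\mathrm I_d).\tag{3}$$

It is a metric, and $\mathbb E\mathsf W_1^{(\sigma)}(\hat\mu_n,\mu)\le e^{O(d)}n^{-1/2}$ for subgaussian $\mu$ [12, 13]. Rates for its quadratic analogue were studied in [14], and [15] developed a limit theory that covers both remedies in fixed dimension.

The case for GOT in [12] rests partly on statistical efficiency. Upper bounds and worst-case rates cannot decide which method does better on a given distribution. Asymptotic rates cannot either, because they may take effect only after exponentially many samples. To our knowledge, the two sample complexities have not been compared distribution by distribution.

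**Contributions.** We make this comparison for quadratic cost and all distributions with a finite fourth moment. We allow polynomial changes of sample size and accuracy, as specified in Definition 2. The outcome depends only on $\epsilon/\sigma^2$:

| Regime | Conclusion, up to polynomial changes |
|---|---|
| $\epsilon<4\sigma^2$ | GOT is at least as efficient for every distribution. |
| $4\sigma^2\le\epsilon<8\sigma^2$ | Each method is better for some distributions. |
| $\epsilon\ge8\sigma^2$ | Sinkhorn is at least as efficient for every distribution. |

We also determine the exact exponential growth of both sample complexities for products of a compactly supported law. The exponent is a mutual information for GOT and a cutoff rate for the Sinkhorn divergence.

The threshold $4\sigma^2$ comes from an information inequality. For $X\sim\mu$ with a finite second moment and an independent standard Gaussian $Z$, we prove

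$$I(X;X+\sigma Z)\le\frac{\mathsf{OT}_{4\sigma^2}(\mu,\mu)}{4\sigma^2}.$$

The constant $4$ cannot be increased.

Finally, we consider two different distributions, again with finite fourth moments. For $\epsilon\ge8\sigma^2$, plug-in estimation of $\mathsf{OT}_\epsilon(\mu,\nu)$ needs at most the product of their GOT sample complexities, up to polynomial changes. Examples show that the product is needed. We also prove an upper bound for the distance cost, which was the main interest of [12].

## 2 Notation and Preliminaries

Let $\mathcal P_r(\mathbb R^d)$ be the set of probability measures with a finite $r$th moment, and put $M(\mu)=(\int\|x\|^4d\mu)^{1/4}$. Logarithms are natural, $I(\cdot\,;\cdot)$ is mutual information, and $\mathsf{TV}\in[0,1]$ is total variation distance. The cost is $c(x,y)=\|x-y\|^2$ unless stated otherwise.

Write $\varphi_\sigma$ and $q_\sigma$ for the densities of $\mathcal N_\sigma$ and $\mu*\mathcal N_\sigma$. For $X\sim\mu$ and $Y=X+\sigma Z$, set

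$$L_\sigma\triangleq\frac{\varphi_\sigma(Y-X)}{q_\sigma(Y)},\qquad\mathsf I_\sigma(\mu)\triangleq\mathbb E\log L_\sigma=I(X;Y).$$

We use the following standard facts [16, Sec. 4]. If $c\ge0$ is $\mu\otimes\nu$-integrable, the problem defining $\mathsf{OT}_\epsilon(\mu,\nu)$ has a unique optimizer $\pi$. It is the unique coupling whose density with respect to $\mu\otimes\nu$ has the form

$$p(x,y)=e^{(f(x)+g(y)-c(x,y))/\epsilon}.$$

The potentials $f,g$ are integrable and unique up to opposite constants, and $\mathsf{OT}_\epsilon(\mu,\nu)=\int f\,d\mu+\int g\,d\nu$. Every integrable pair $f',g'$ satisfies

$$\mathsf{OT}_\epsilon(\mu,\nu)\ge\int f'd\mu+\int g'd\nu-\epsilon\log\iint e^{(f'(x)+g'(y)-c(x,y))/\epsilon}d\mu\,d\nu.\tag{4}$$

For $\nu=\mu\in\mathcal P_2(\mathbb R^d)$, uniqueness gives $p(x,y)=a(x)a(y)k(x,y)$, where $k(x,y)=e^{-\|x-y\|^2/\epsilon}$. We extend the scaling $a=a_\mu$ to all of $\mathbb R^d$ by $1/a(x)=\int k(x,y)a(y)\,d\mu(y)$, and define

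$$\mathsf R_\epsilon(\mu)\triangleq\frac{\mathsf{OT}_\epsilon(\mu,\mu)}{\epsilon}=\int\log a^2\,d\mu.$$

**Definition 1 (Sample Complexities).** For $\delta>0$, let

$$\begin{aligned}N^{\mathsf G}_\sigma(\mu,\delta)&\triangleq\min\{n:\mathbb E\mathsf W_1^{(\sigma)}(\hat\mu_n,\mu)\le\delta\sigma\},\\ N^{\mathsf S}_\epsilon(\mu,\delta)&\triangleq\min\{n:\mathbb E\mathsf S_\epsilon(\hat\mu_n,\mu)\le\delta\epsilon\},\\ N^{\mathsf E}_\epsilon(\mu,\nu,\delta)&\triangleq\min\{n:\mathbb E|\mathsf{OT}_\epsilon(\hat\mu_n,\hat\nu_n)-\mathsf{OT}_\epsilon(\mu,\nu)|\le\delta\epsilon\}.\end{aligned}$$

The two samples in the last line are independent.

**Definition 2 (Polynomial Comparison).** Fix $\sigma,\epsilon>0$. We write $N\preceq N'$ if there is $C\ge1$ such that, for all $d$, all $\mu\in\mathcal P_4(\mathbb R^d)$ and all $\delta\in(0,\frac12]$,

$$N(\mu,\delta)\le\Lambda^CN'(\mu,\Lambda^{-C}),\qquad\Lambda=\frac{1+M(\mu)/\sigma}{\delta}.$$

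For centered laws with a bounded subgaussian constant, $M(\mu)=O(\sqrt d)$. The losses allowed by Definition 2 are then polynomial in $d/\delta$, while the sample complexities can be exponential in $d$.

Section 3 states the main comparison. Section 4 gives the information inequalities behind it, and Section 5 treats two distributions. The proofs are in Section 6.

## 3 Comparing the Sample Complexities

Our main result determines when one method is at least as efficient as the other for all data distributions.

**Theorem 1 (Sharp Comparison).** *For any $\sigma,\epsilon>0$:*

*i) $N^{\mathsf S}_\epsilon\preceq N^{\mathsf G}_\sigma$ if and only if $\epsilon\ge8\sigma^2$. In this range $C$ can be taken to be an absolute constant.*

*ii) $N^{\mathsf G}_\sigma\preceq N^{\mathsf S}_\epsilon$ if and only if $\epsilon<4\sigma^2$. In this range one can take $C=O(1/\theta)$, where $\theta=1-\epsilon/(4\sigma^2)$.*

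The proof is in Section 6.2. For example,

$$N^{\mathsf S}_{8\sigma^2}\preceq N^{\mathsf G}_\sigma\preceq N^{\mathsf S}_{3\sigma^2}.$$

Any structure in $\mu$ that lowers one sample complexity therefore lowers the other, after a constant change of parameter. For product measures we can compute the exponents exactly.

**Theorem 2 (High-Dimensional Exponents).** *Fix $\sigma,\epsilon>0$ and compactly supported laws $P,Q$ on $\mathbb R^m$. Let $\pi$ be optimal for $\mathsf{OT}_\epsilon(P,Q)$. If $\delta_d\le1/d$ and $\log(1/\delta_d)=o(d)$, then as $d\to\infty$,*

$$\begin{aligned}d^{-1}\log N^{\mathsf G}_\sigma(P^{\otimes d},\delta_d)&\to\mathsf I_\sigma(P),\\ d^{-1}\log N^{\mathsf S}_\epsilon(P^{\otimes d},\delta_d)&\to\mathsf R_\epsilon(P),\\ d^{-1}\log N^{\mathsf E}_\epsilon(P^{\otimes d},Q^{\otimes d},\delta_d)&\to\mathsf D(\pi\|P\otimes Q).\end{aligned}$$

See Section 6.3 for the proof. When $4\sigma^2<\epsilon<8\sigma^2$, the uniform law on $\{-r,r\}^d$ exhibits both orderings. The Sinkhorn divergence needs exponentially fewer samples for small fixed $r$, and GOT does for large fixed $r$ (Section 6.2).

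## 4 Self-Transport and Mutual Information

Theorem 2 suggests comparing $\mathsf I_\sigma$ with $\mathsf R_\epsilon$.

**Theorem 3 (Information Inequality).** *For every $\mu\in\mathcal P_2(\mathbb R^d)$ and $\sigma>0$,*

$$\mathsf R_{8\sigma^2}(\mu)\le\mathsf I_\sigma(\mu)\le\mathsf R_{4\sigma^2}(\mu).\tag{5}$$

*The constant $8$ cannot be decreased and the constant $4$ cannot be increased, even for two-point laws on $\mathbb R$.*

The left inequality is classical. The quantity $\mathsf R_{8\sigma^2}(\mu)$ is the constant-composition cutoff rate of the Gaussian channel, which never exceeds the mutual information [17, 18]. Related bounds by pairwise distances appear in [19].

The right inequality is our contribution. It says that, for every input law, doubling the signal-to-noise ratio raises the cutoff rate to at least the original mutual information. This 3 dB gap is familiar in the limit of weak signals [17]. Theorem 3 shows that it is never exceeded.

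The proof (Section 6.4) couples the channel noise to a second input through the innovation process of filtering theory. Related information bounds for entropic OT with one Gaussian marginal were obtained in [20, 21].

General measures require a comparison of tails as well as means.

**Lemma 1 (Tail Comparison).** *Let $\mu\in\mathcal P_2(\mathbb R^d)$ and $t,u>0$.*

*i) If $\epsilon\ge8\sigma^2$, then $\mu(a^2>tu)\le\mathbb P(L_\sigma>t)+u^{-1/2}$.*

*ii) If $\theta=1-\epsilon/(4\sigma^2)>0$, then $\mathbb P(L_\sigma>tu)\le\mu(a^2>t)+2u^{-\theta}$.*

The proof is in Section 6.5. Part (ii) combines Theorem 3 with reverse hypercontractivity, whose use for strengthening mutual information bounds goes back to [22].

## 5 Two-Sample Estimation

By the triangle inequality, $\mathsf W_1^{(\sigma)}(\hat\mu_n,\hat\nu_n)$ is accurate once each empirical measure is accurate. Entropic OT lacks this inequality. The next result quantifies the resulting loss.

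**Theorem 4 (Two-Sample Complexity).** *There is an absolute constant $C$ such that (i) and (ii) hold for all $d$, all $\mu,\nu$ with $M(\mu),M(\nu)\le M<\infty$, and all $\delta\in(0,\frac12]$.*

*i) For quadratic cost, let $\sigma_1,\sigma_2>0$ satisfy $8\sigma_1\sigma_2\le\epsilon$, and set $\Lambda=(1+M/\sigma_1+M/\sigma_2)/\delta$. Then*

$$N^{\mathsf E}_\epsilon(\mu,\nu,\delta)\le\Lambda^CN^{\mathsf G}_{\sigma_1}(\mu,\Lambda^{-C})\,N^{\mathsf G}_{\sigma_2}(\nu,\Lambda^{-C}).$$

*ii) For the cost $\|x-y\|$, let $\sigma,\epsilon>0$, and set $\Lambda=(1+M/\sigma+M/\epsilon)/\delta$. Then*

$$N^{\mathsf E}_\epsilon(\mu,\nu,\delta)\le\Lambda^Ce^{8\sigma^2/\epsilon^2}N^{\mathsf G}_\sigma(\mu,\Lambda^{-C}).$$

*iii) For quadratic cost and any $\sigma,\epsilon,\zeta>0$, there are finitely supported $P,Q$ on $\mathbb R^2$ whose exponents in Theorem 2 satisfy*

$$\mathsf I_\sigma(P)=\mathsf I_\sigma(Q)>0,\qquad\mathsf D(\pi\|P\otimes Q)\ge(2-\zeta)\mathsf I_\sigma(P).$$

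The proof is in Section 6.6. With $\sigma_1=\sigma_2=\sigma$ and $\epsilon\ge8\sigma^2$, part (i) says that entropic OT needs at most the square of the larger GOT sample complexity. Part (iii) says that no smaller power suffices, however large the fixed ratio $\epsilon/\sigma^2$ is.

Part (ii) is an analogue of Stromme's bound [9]. It replaces a covering number of the support by the GOT sample complexity of the distribution, and it allows unbounded supports.

## 6 Proofs

### 6.1 Preliminary Bounds

We first bound each empirical error from both sides by a tail probability. The starting point is the classical soft-covering estimate [23, 24].

**Lemma 2 (Soft Covering).** *Let $\pi\in\Pi(\mu,\nu)$ have density $\ell$ with respect to $\mu\otimes\nu$. For independent $X_i\sim\mu$, let $\nu^{(n)}$ have $\nu$-density $\frac1n\sum_i\ell(X_i,\cdot)$. For every $t>0$,*

$$\pi(\ell>t)-n/t\le\mathbb E\mathsf{TV}(\nu^{(n)},\nu)\le\pi(\ell>t)+\sqrt{t/n}.$$

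*Proof.* Split $\ell$ at level $t$. The part above $t$ contributes at most $2\pi(\ell>t)$ to the expected $L^1(\nu)$ error. At almost every $y$, the sample average of the other part has variance at most $t/n$. This gives the upper bound.

For the lower bound, let $A=\bigcup_i\{y:\ell(X_i,y)>t\}$. Markov's inequality gives $\nu(A)\le n/t$, whereas $\mathbb E\nu^{(n)}(A)\ge\pi(\ell>t)$. ∎

**Lemma 3 (GOT Error).** *Let $\mu\in\mathcal P_4(\mathbb R^d)$, $\lambda=1+M(\mu)/\sigma$ and $g_n=\mathbb E\mathsf W_1^{(\sigma)}(\hat\mu_n,\mu)/\sigma$. For every $t>0$,*

$$g_n\le2\lambda\Big(\mathbb P(L_\sigma>t)+\sqrt{t/n}\Big)^{1/2},\tag{6}$$

$$\mathbb P(L_\sigma>t)\le(\lambda g_n^2)^{1/3}+n/t.\tag{7}$$

*Proof.* Let $\Delta=\mathbb E\mathsf{TV}(\hat\mu_n*\mathcal N_\sigma,\mu*\mathcal N_\sigma)$. By Lemma 2, it suffices to show that $g_n\le2\lambda\sqrt\Delta$ and $\Delta\le(\lambda g_n^2)^{1/3}$.

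Let $w$ be 1-Lipschitz with $\mathbb Ew(\sigma Z)=0$. The Gaussian Poincaré inequality gives $\mathbb Ew(x+\sigma Z)^2\le\|x\|^2+\sigma^2$. If $\hat q$ is the density of $\hat\mu_n*\mathcal N_\sigma$, Cauchy–Schwarz yields

$$\int w(\hat q-q_\sigma)\le\Big(\int(\|x\|^2+\sigma^2)\,d(\hat\mu_n+\mu)\Big)^{1/2}\|\hat q-q_\sigma\|_1^{1/2}.$$

Take the supremum over $w$, then expectations, and apply Cauchy–Schwarz again. This proves the first claim.

For the second, we use $\mathsf{TV}(\alpha*\mathcal N_s,\alpha'*\mathcal N_s)\le\mathsf W_1(\alpha,\alpha')/(2s)$. This holds for point masses, and hence in general by coupling. For $h>0$, it bounds the expected total variation at noise level $\sigma\sqrt{1+h}$ by $g_n/(2\sqrt h)$.

By rescaling, that total variation equals the one at level $\sigma$ after both $\hat\mu_n$ and $\mu$ are dilated by $(1+h)^{-1/2}$. The dilation moves $x$ by at most $h\|x\|/2$. The same bound and the triangle inequality therefore give

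$$\Delta\le\tfrac12\big(g_n/\sqrt h+h\lambda\big).$$

Take $h=(g_n/\lambda)^{2/3}$, or let $h\to0$ if $g_n=0$. ∎

We will use (7) in the following form. For $\eta\in(0,1)$,

$$n_0=N^{\mathsf G}_\sigma(\mu,\eta^2/\lambda)\quad\Longrightarrow\quad\mathbb P(L_\sigma>n_0/\eta)\le2\eta.\tag{8}$$

The next lemma is proved in the Appendix. It replaces the second moment of the optimal density, used in [9, 10], by its tail.

**Lemma 4 (Entropic Plug-In Error).** *Let $0\le c(x,y)\le w_1(x)+w_2(y)$, with $K=\|w_1\|_{L^2(\mu)}+\|w_2\|_{L^2(\nu)}<\infty$. Let $\pi$ be the optimal plan and $p$ its density. Define*

$$b_n'=\mathbb E\mathsf{OT}_\epsilon(\hat\mu_n,\nu)-\mathsf{OT}_\epsilon(\mu,\nu),\qquad b_n=\mathbb E\mathsf{OT}_\epsilon(\hat\mu_n,\hat\nu_n)-\mathsf{OT}_\epsilon(\mu,\nu).$$

*For every $t>0$,*

$$2\epsilon\big(\pi(p>t)-n/t\big)_+^2\le b_n'\le b_n\le(K+4\epsilon)\Big(\pi(p>t)+2\sqrt{t/n}\Big)^{1/2}.\tag{9}$$

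*Moreover,*

$$b_n\le\mathbb E|\mathsf{OT}_\epsilon(\hat\mu_n,\hat\nu_n)-\mathsf{OT}_\epsilon(\mu,\nu)|\le b_n+K\sqrt{2/n}.\tag{10}$$

We next record two properties of the scaling $a$, following the kernel argument of [5]. A direct calculation gives

$$\int\sqrt{\varphi_s(z-x)\varphi_s(z-x')}\,dz=e^{-\|x-x'\|^2/(8s^2)}.\tag{11}$$

With $s^2=\epsilon/8$, this shows that $\langle\alpha,\alpha'\rangle_k=\iint k\,d\alpha\,d\alpha'$ satisfies Cauchy–Schwarz on nonnegative $\sigma$-finite measures. Both $\delta_x$ and $a\mu$ have unit norm, so $1/a(x)=\langle\delta_x,a\mu\rangle_k\le1$. Inserting $a\ge1$ into the equation for $1/a$ and using Jensen's inequality, we obtain

$$0\le\epsilon\log a(x)\le\int\|x-y\|^2d\mu(y).\tag{12}$$

For any $\rho\in\mathcal P_2(\mathbb R^d)$, we also have $\int(a_\rho/a)\,d\rho=\langle a_\rho\rho,a\mu\rangle_k\le1$. With $\psi(r)=r-1-\log r\ge0$, it follows that

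$$\int\log a^2\,d\rho-\mathsf R_\epsilon(\rho)\ge2\int\psi(a_\rho/a)\,d\rho\ge0.\tag{13}$$

**Lemma 5 (Sinkhorn Error).** *Let $M=M(\mu)<\infty$ and $s_n=\mathbb E\mathsf S_\epsilon(\hat\mu_n,\mu)/\epsilon$. For $1\le t\le n$,*

$$s_n\le10(1+M^2/\epsilon)\Big(\mu(a^2>t)+\sqrt{t/n}\Big)^{1/2},\tag{14}$$

$$\mu(a^2>16n)\le2s_n.\tag{15}$$

*Proof.* Take $\nu=\mu$ in Lemma 4. Then

$$s_n=b_n'/\epsilon+\tfrac12\big(\mathsf R_\epsilon(\mu)-\mathbb E\mathsf R_\epsilon(\hat\mu_n)\big).\tag{16}$$

Let $\hat a$ be the scaling of $\hat\mu_n$. Since $b_n'\ge0$, applying (13) to $\rho=\hat\mu_n$ gives $s_n\ge\mathbb E\int\psi(\hat a/a)\,d\hat\mu_n$. At a sample point, $1/\hat a(X_i)\ge\hat a(X_i)/n$, so $\hat a(X_i)\le\sqrt n$. As $\psi\ge\frac12$ on $(0,\frac14]$, this proves (15).

For (14), write $H=\mu(a^2>t)+\sqrt{t/n}$. The bound $p(x,y)\le a(x)a(y)$ implies $\pi(p>t)\le2\mu(a^2>t)$. With $w_1=w_2=2\|\cdot\|^2$, (9) gives $b_n'\le4(M^2+\epsilon)\sqrt{2H}$.

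Let $\bar a=\min(a,\sqrt t)$. Separating the diagonal terms gives $\mathbb E\langle\bar a\hat\mu_n,\bar a\hat\mu_n\rangle_k\le1+t/n$. Apply (4) to $(\hat\mu_n,\hat\mu_n)$ with $f'=g'=\epsilon\log\bar a$. By Jensen's inequality and (12),

$$\tfrac12\big(\mathsf R_\epsilon(\mu)-\mathbb E\mathsf R_\epsilon(\hat\mu_n)\big)\le\int_{\{a^2>t\}}\log a\,d\mu+\frac t{2n}\le\Big(\frac{4M^2}\epsilon+\frac12\Big)\sqrt H.$$

Substituting both estimates into (16) proves (14). ∎

The last tool is a form of the classical Bhattacharyya bound.

**Lemma 6 (Bhattacharyya Bound).** *Let $X\sim\rho$, and let $Y$ have a positive density $\gamma_x$ given $X=x$. Put $\beta(x,x')=\int\sqrt{\gamma_x\gamma_{x'}}$. Suppose $b\ge0$ and $\iint b(x)b(x')\beta(x,x')\,d\rho\,d\rho\le1$. Then every probability density $q$ satisfies*

$$\mathbb E\Big[b(X)\sqrt{q(Y)/\gamma_X(Y)}\Big]\le1.$$

*The hypothesis holds, in particular, if $b(x)^2\int\beta(x,x')\,d\rho(x')\le1$ for $\rho$-almost every $x$.*

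*Proof.* The expectation is the $L^2$ inner product of $\sqrt q$ and $\int b(x)\sqrt{\gamma_x}\,d\rho(x)$. Both have norm at most one. The last assertion follows from $2b(x)b(x')\le b(x)^2+b(x')^2$. ∎

### 6.2 Proof of Theorem 1

We use Theorem 2 and Lemma 1, whose proofs below do not depend on Theorem 1. Let $\lambda=1+M(\mu)/\sigma$.

*Sufficiency in (i).* Take $n_0$ as in (8). Lemma 1(i) gives $\mu(a^2>n_0/\eta^3)\le3\eta$. For $n\ge n_0/\eta^5$, (14) then yields $s_n\le20\lambda^2\sqrt\eta$. Choosing $\eta=(\delta/(20\lambda^2))^2$, we get

$$N^{\mathsf S}_\epsilon(\mu,\delta)\le\big\lceil\eta^{-5}N^{\mathsf G}_\sigma(\mu,\eta^2/\lambda)\big\rceil.$$

This has the required form because $\Lambda\ge2$ and sample complexities are non-increasing in the accuracy parameter.

*Sufficiency in (ii).* Let $n_0=N^{\mathsf S}_\epsilon(\mu,\eta)$. By (15), $\mu(a^2>16n_0)\le2\eta$. Lemma 1(ii) gives $\mathbb P(L_\sigma>16n_0\eta^{-1/\theta})\le4\eta$. For $n\ge16n_0\eta^{-2-1/\theta}$, (6) yields $g_n\le5\lambda\sqrt\eta$. Choosing $\eta=(5\Lambda)^{-2}$, we get

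$$N^{\mathsf G}_\sigma(\mu,\delta)\le\big\lceil16\eta^{-2-1/\theta}N^{\mathsf S}_\epsilon(\mu,\eta)\big\rceil.$$

*Necessity in (i), and in (ii) for $\epsilon>4\sigma^2$.* Let $U_r$ be uniform on $\{-r,r\}$. For $\mu=U_r^{\otimes d}$ and $\delta=1/d$, we have $d\le\Lambda=O(d^{3/2})$. By Theorem 2, the comparison in (i) forces $\mathsf R_\epsilon(U_r)\le\mathsf I_\sigma(U_r)$ for every $r$. The comparison in (ii) forces the reverse inequality.

The scaling of $U_r$ is constant on its support, so

$$\mathsf R_\epsilon(U_r)=\log2-\log\big(1+e^{-4r^2/\epsilon}\big).$$

As $r\to0$,

$$\mathsf R_\epsilon(U_r)\sim2r^2/\epsilon,\qquad\mathsf I_\sigma(U_r)\sim r^2/(2\sigma^2).\tag{17}$$

Thus (ii) fails, with an exponential gap, when $\epsilon>4\sigma^2$.

The conditional entropy of a binary input is at least its optimal error probability. Hence, as $r\to\infty$,

$$\log2-\mathsf I_\sigma(U_r)\ge\mathbb P(Z_1>r/\sigma)=e^{-(1+o(1))r^2/(2\sigma^2)},\qquad\log2-\mathsf R_\epsilon(U_r)\le e^{-4r^2/\epsilon}.\tag{18}$$

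If $\epsilon<8\sigma^2$, then $\mathsf R_\epsilon(U_r)>\mathsf I_\sigma(U_r)$ for large $r$. Thus (i) fails, again with an exponential gap.

*Necessity in (ii) for $\epsilon=4\sigma^2$.* By scaling, take $\sigma=1$. For $r\ge2$, let $d=\lceil e^{r^2}\rceil$ and let $\mu$ be uniform on $re_1,\dots,re_d$. Then $M(\mu)=r$. On the support, $a$ is constant and $k\ge e^{-r^2/2}$, so $a^2\le e^{r^2/2}$. By (14),

$$N^{\mathsf S}_4(\mu,\delta)\le\big\lceil e^{r^2/2}\big(10(1+r^2)/\delta\big)^4\big\rceil.$$

To study $L_1$, we may condition on $X=re_1$ by symmetry. Then

$$\frac1{L_1}=\frac1d+\frac1d\sum_{j\ge2}e^{r(Z_j-Z_1)-r^2}.$$

On $\{Z_1\ge1\}$, its conditional mean given $Z_1$ is at most $2e^{-r^2/2-r}$. For $t=\frac14e^{r^2/2+r}$, Markov's inequality gives $\mathbb P(L_1>t)\ge\frac12\mathbb P(Z_1\ge1)>0.07$. By (7), $N^{\mathsf G}_1(\mu,1/r)\ge t/20$ for large $r$. Here $\Lambda=r(1+r)$, and no fixed power of $\Lambda$ absorbs the extra factor $e^r$. ∎

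### 6.3 Proof of Theorem 2

For product measures, the optimal plans and the scalings factor across coordinates, by uniqueness. Each of $\log L_\sigma$, $\log a^2$ and $\log p$ is therefore a sum of $d$ independent, identically distributed terms under the relevant law. The means of the terms are the three claimed limits.

The terms of $\log a^2$ and $\log p$ are bounded, because the cost is bounded on the supports. If the support of $P$ has diameter $D$, a term of $\log L_\sigma$ is at most $D\|Z\|/\sigma+D^2/(2\sigma^2)$ in absolute value, with $Z$ standard Gaussian in $\mathbb R^m$. In all three cases, Chernoff's bound shows that a deviation of size $\zeta d$ has probability $e^{-\Omega(d)}$ for each fixed $\zeta>0$.

Let $J$ be the relevant mean. The prefactors in Lemmas 3–5 are polynomial in $d$. With $t=e^{d(J+\zeta)}$ and $n=\lceil e^{d(J+2\zeta)}\rceil$, the upper bounds (6), (14), (9) and (10) make the error $e^{-\Omega(d)}$. This is eventually below $\delta_d$.

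Conversely, let $n\le e^{d(J-2\zeta)}$ and $t=e^{d(J-\zeta)}$. The tail probability at $t$ tends to one, and $n/t\to0$. Since $\lambda\delta_d^2\to0$, the lower bounds (7), (15), (9) and (10) exclude accuracy $\delta_d$ for large $d$. Let $\zeta\to0$. ∎

### 6.4 Proof of Theorem 3

Suppose $\epsilon\ge8\sigma^2$. By (11), the Bhattacharyya kernel of the Gaussian channel is at most $k$. Lemma 6, with $b=a$ and $q=q_\sigma$, gives

$$\mathbb E\big[a(X)L_\sigma^{-1/2}\big]\le1.\tag{19}$$

The left inequality in (5) follows by Jensen's inequality. Optimality of both constants follows from (17) and (18).

For the right inequality, rescale to $\sigma=1$. Let $(X,X')$ follow the optimal plan for $\mathsf{OT}_4(\mu,\mu)$, so that

$$\mathsf R_4(\mu)=I(X;X')+\tfrac14\mathbb E\|X-X'\|^2.$$

This plan is symmetric. With $Z$ independent of $(X,X')$, we may therefore define

$$J\triangleq I(X;X+Z\mid X')=I(X';X'+Z\mid X)<\infty.$$

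We prove two bounds in which $J$ has opposite signs. The first is the chain rule:

$$\mathsf I_1(\mu)\le I(X;X',X+Z)=I(X;X')+J.\tag{20}$$

For the second, we construct Gaussian noise that is independent of $X$ but correlated with $X'$. Let $V$ be a standard Brownian motion independent of $(X,X')$, and set

$$O_t=tX'+V_t,\qquad m_t=\mathbb E[X'\mid\mathcal F_t],\qquad B_t=O_t-\int_0^tm_s\,ds,$$

where $\mathcal F_t$ is generated by $X$ and $(O_s)_{s\le t}$. We use two classical results, each applied conditionally on $X$. The innovation theorem [25] states that $B$ is a standard $(\mathcal F_t)$-Brownian motion. In particular, $B_1$ is standard Gaussian and independent of $X$. Duncan's theorem [26] states that

$$\frac12\int_0^1\mathbb E\|X'-m_t\|^2dt=I\big(X';(O_t)_{t\le1}\mid X\big).$$

The right side equals $J$, because $O_1$ is sufficient for $X'$.

Since $B_1=V_1+\int_0^1(X'-m_t)\,dt$, we obtain

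$$\mathbb E\langle X',B_1\rangle=\int_0^1\mathbb E\|X'-m_t\|^2dt=2J.$$

Put $Y=X+B_1$. The pair $(X,Y)$ has the input-output law of the Gaussian channel, and

$$\mathbb E\|Y-X'\|^2=\mathbb E\|X-X'\|^2-4J+d.\tag{21}$$

As $Y$ is $\mathcal F_1$-measurable, data processing gives

$$I(X';Y)\le I(X';X)+J.\tag{22}$$

Now apply the Gibbs variational inequality to $q_1(y)=\int\varphi_1(y-x')\,d\mu(x')$, testing with the conditional law of $X'$ given $Y=y$. Since $X'\sim\mu$, averaging over $y$ yields

$$\mathbb E\log q_1(Y)\ge\mathbb E\log\varphi_1(Y-X')-I(X';Y).$$

Together with (21) and (22), this gives

$$\begin{aligned}\mathsf I_1(\mu)&=\mathbb E\log\varphi_1(B_1)-\mathbb E\log q_1(Y)\\&\le\tfrac12\mathbb E\|Y-X'\|^2-\tfrac d2+I(X';Y)\\&\le\tfrac12\mathbb E\|X-X'\|^2+I(X;X')-J.\end{aligned}\tag{23}$$

The average of (20) and (23) is $\mathsf I_1(\mu)\le\mathsf R_4(\mu)$. ∎

### 6.5 Proof of Lemma 1

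Part (i) follows from (19) and Markov's inequality.

For (ii), let $\tau^2=\epsilon/4$ and write $\sigma^2=(1+s)\tau^2$, so that $\theta=s/(1+s)$. Define

$$h(x)=\mathsf D\big(\mathcal N(x,\tau^2\mathrm I_d)\,\|\,\mu*\mathcal N_\tau\big).$$

We first control $h$. For $v>0$, let $A=\{a^2\le t,\ h>\log(tv)\}$. If $\mu(A)>0$, put $\rho=\mu(\cdot\mid A)$. We have $\mu*\mathcal N_\tau\ge\mu(A)\,\rho*\mathcal N_\tau$. Using this, then Theorem 3, and then (13), we get

$$\log(tv)\le\int h\,d\rho\le\mathsf I_\tau(\rho)-\log\mu(A)\le\mathsf R_\epsilon(\rho)-\log\mu(A)\le\log t-\log\mu(A).$$

Hence

$$\mu(A)\le1/v.\tag{24}$$

We next control the fluctuations due to the noise. Let $G,G'$ be jointly Gaussian standard vectors with cross-covariance $(1+s)^{-1/2}\mathrm I_d$. Borell's reverse hypercontractive inequality [27] states that, for positive $F$ with $\log F(G)$ integrable,

$$\mathbb E\Big[\big(\mathbb E[F(G)\mid G']\big)^{-s}\Big]\le e^{-s\,\mathbb E\log F(G)}.$$

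Fix $x$ and take $F(z)=q_\tau(x+\tau z)/\varphi_\tau(\tau z)$, so that $\mathbb E\log F(G)=-h(x)$. Realize $\sigma G'$ as $\tau G$ plus independent Gaussian noise of variance $\sigma^2-\tau^2$. Bayes' formula gives

$$\mathbb E[F(G)\mid G']=\frac{q_\sigma(x+\sigma G')}{\varphi_\sigma(\sigma G')}.$$

Therefore

$$\mathbb E[L_\sigma^s\mid X=x]\le e^{sh(x)}.\tag{25}$$

Apply Markov's inequality conditionally on $X$, on the event $h(X)\le\log(tv)$. By (24) and (25),

$$\mathbb P(L_\sigma>tu)\le\mu(a^2>t)+1/v+(v/u)^s.$$

The choice $v=u^\theta$ completes the proof. ∎

### 6.6 Proof of Theorem 4

*Part (i).* The form of the optimal density gives the standard identity

$$p(x,y)p(x',y')e^{-2\langle x-x',y-y'\rangle/\epsilon}=p(x,y')p(x',y).$$

Integrating $(x',y')$ against $\mu\otimes\nu$ shows that, almost everywhere,

$$p(x,y)\int e^{-2\langle x-x',y-y'\rangle/\epsilon}\,d\pi(x',y')=1.\tag{26}$$

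Since $\epsilon\ge8\sigma_1\sigma_2$,

$$\frac{2\langle x-x',y-y'\rangle}\epsilon\le\frac{\|x-x'\|^2}{8\sigma_1^2}+\frac{\|y-y'\|^2}{8\sigma_2^2}.$$

Consider the channel with input $(X,Y)\sim\pi$ that adds independent Gaussian noises of levels $\sigma_1$ and $\sigma_2$ to the two components. By (11) and (26), the function $b=\sqrt p$ satisfies the last condition of Lemma 6. Take $q$ to be the product of the two marginal output densities. If $L$ and $L'$ are the likelihood ratios of Section 2 for $(\mu,\sigma_1)$ and $(\nu,\sigma_2)$, we obtain

$$\mathbb E\sqrt{\frac{p(X,Y)}{LL'}}\le1.$$

Let $n_1,n_2$ be given by (8) for these two pairs, and put $T=n_1n_2$. Markov's inequality yields

$$\pi(p>T/\eta^4)\le5\eta.\tag{27}$$

Lemma 4 applies with $K\le4M^2$, so $K/\epsilon\le\Lambda^2$. For $n\ge T/\eta^6$, it bounds the expected absolute error by

$$(K+4\epsilon)\sqrt{7\eta}+\sqrt2K\eta^3\le22\epsilon\Lambda^2\sqrt\eta.$$

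This is at most $\delta\epsilon$ for $\eta=(22\Lambda^3)^{-2}$, which proves (i).

*Part (ii).* For the distance cost, $f(x)=-\epsilon\log\int e^{(g(y)-\|x-y\|)/\epsilon}d\nu(y)$ is 1-Lipschitz. As in [9], this gives $p(x',y)\ge p(x,y)e^{-2\|x-x'\|/\epsilon}$. Integrate over $x'$ and use $2r/\epsilon\le r^2/(8\sigma^2)+8\sigma^2/\epsilon^2$. We find

$$p(x,y)\le\frac{e^{8\sigma^2/\epsilon^2}}{\kappa(x)},\qquad\kappa(x)=\int e^{-\|x-x'\|^2/(8\sigma^2)}d\mu(x').$$

Lemma 6 with $b=\kappa^{-1/2}$, together with (8), gives $\mu(1/\kappa>n_0/\eta^3)\le3\eta$. Thus (27) holds with $T=e^{8\sigma^2/\epsilon^2}n_0$. Lemma 4 applies with $K\le2M$, and we conclude as in (i).

*Part (iii).* Let $P=U_{r^2}\otimes U_{1/r}$ and $Q=U_{1/r}\otimes U_{r^2}$. As $r\to\infty$, we have $\mathsf I_\sigma(P)=\mathsf I_\sigma(Q)\to\log2$. The optimal plan is a product of two plans, each with density $1+\tanh(2xy/\epsilon)$, where $xy=\pm r$. Each factor has mutual information tending to $\log2$. Hence $\mathsf D(\pi\|P\otimes Q)\to2\log2$, and any sufficiently large $r$ works. ∎

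## 7 Summary and Concluding Remarks

We compared empirical approximation under GOT and under the quadratic Sinkhorn divergence, for all distributions with a finite fourth moment. Up to the polynomial changes of Definition 2, the Sinkhorn divergence is always at least as efficient exactly when $\epsilon\ge8\sigma^2$. The same holds for GOT exactly when $\epsilon<4\sigma^2$. For a single distribution, either method therefore matches the other after a constant change of parameter. For two distributions, the plug-in entropic cost can require nearly the square of the sample size that suffices for GOT.

Our bounds concern empirical measures and plug-in estimators, and they do not exclude better estimators. We have not optimized the polynomial losses, so the comparison does not resolve leading constants as $n\to\infty$ for a fixed distribution. For the distance cost we proved only one direction. Finding its sharp counterpart to Theorem 1, and the best constant in the condition $8\sigma_1\sigma_2\le\epsilon$ of Theorem 4, are natural next questions.

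## Appendix: Proof of Lemma 4

*Lower bound.* For $\pi'\in\Pi(\hat\mu_n,\nu)$, the entropic objective equals

$$\int f\,d\hat\mu_n+\int g\,d\nu+\epsilon\mathsf D\big(\pi'\,\|\,p\cdot(\hat\mu_n\otimes\nu)\big).$$

The reference measure is almost surely a probability measure. Its second marginal is $\nu^{(n)}$ from Lemma 2, with $\ell=p$. Data processing and Pinsker's inequality give $b_n'\ge2\epsilon\,\mathbb E[\mathsf{TV}(\nu^{(n)},\nu)^2]$. Jensen's inequality and Lemma 2 prove the first inequality in (9).

In particular, sampling one marginal never decreases the expected cost. Applying this conditionally on $\hat\mu_n$ gives $b_n'\le b_n$.

*Upper bound.* Write $\langle\cdot\rangle$ for the average over $(i,j)\in\{1,\dots,n\}^2$, and put $c_{ij}=c(X_i,Y_j)$ and $p_{ij}=p(X_i,Y_j)$. The empirical cost is the minimum of $\langle\xi c\rangle+\epsilon\langle\xi\log\xi\rangle$ over nonnegative matrices whose row and column averages equal one. This remains true with repeated sample points, by convexity.

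We truncate $p$ and round it to such a matrix, in the manner of [28]. Let $\tilde p_{ij}=p_{ij}\mathbf 1_{\{p_{ij}\le t\}}$, with row averages $r_i$ and column averages $r_j'$. Define

$$\xi_{ij}=\frac{\tilde p_{ij}}{\max(1,r_i,r_j')}.$$

Its row and column averages have the form $1-u_i$ and $1-v_j$, with $u_i,v_j\in[0,1]$. Both $u$ and $v$ have average $m=1-\langle\xi\rangle$. Put $\xi'_{ij}=u_iv_j/m$, or zero if $m=0$. Then $\xi+\xi'$ is feasible.

Given $X_i$, the variable $r_i$ has mean at most one and variance at most $t/n$. The same holds for $r_j'$ given $Y_j$. Therefore

$$\bar m\triangleq\mathbb Em=\mathbb E\langle p-\xi\rangle\le\pi(p>t)+\mathbb E(r_1-1)_++\mathbb E(r_1'-1)_+\le\pi(p>t)+2\sqrt{t/n}.$$

Since $\xi\le p$ and $\mathbb Eu_1^2,\mathbb Ev_1^2\le\bar m$, the transport term satisfies

$$\mathbb E\langle(\xi+\xi')c\rangle\le\int c\,d\pi+\mathbb E[u_1w_1(X_1)]+\mathbb E[v_1w_2(Y_1)]\le\int c\,d\pi+K\sqrt{\bar m}.$$

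For the entropy term, the log-sum inequality and $\xi'\le1/m$ give

$$\begin{aligned}\langle(\xi+\xi')\log(\xi+\xi')\rangle&\le\Big\langle\xi\log\frac\xi{1-m}\Big\rangle+\Big\langle\xi'\log\frac{\xi'}m\Big\rangle\\&\le\langle\xi\log p\rangle+m+2m\log\frac1m.\end{aligned}$$

Also $(p-\xi)\log p\ge(p-\xi)\log(p-\xi)$, so Jensen's inequality gives $\mathbb E\langle(p-\xi)\log p\rangle\ge\bar m\log\bar m$. The expected entropy term is therefore at most

$$\mathsf D(\pi\|\mu\otimes\nu)+\bar m+3\bar m\log(1/\bar m)\le\mathsf D(\pi\|\mu\otimes\nu)+4\sqrt{\bar m}.$$

This completes the proof of (9).

*Fluctuations.* We use the Efron–Stein inequality, as in [29]. Let $F$ be the empirical cost and $\hat p$ its optimal matrix. Let $F^{(i)}$ be the cost after $X_i$ is replaced by an independent copy $X_i'$. The matrix $\hat p$ remains feasible and $c\ge0$, so Jensen's inequality gives

$$(F^{(i)}-F)_+^2\le\frac1{n^3}\sum_j\hat p_{ij}\,c(X_i',Y_j)^2.$$

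Integrate over $X_i'$, sum over $i$ using the column constraints, and take expectations. The result is at most $n^{-1}\iint c^2\,d\mu\,d\nu\le K^2/n$. The same bound holds for the $Y_j$. Thus $\operatorname{Var}F\le2K^2/n$, and (10) follows. ∎
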